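\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{ThmA}{Theorem \ref{thm.control}}
\newtheorem*{ThmB}{Theorem \ref{thm.obstruction}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{remark*}{Remark}
\newtheorem{example}{Example}[section]
\newcommand\tree{\mathbb{T}}
\newcommand\mc[1]{\mathcal{#1}}
\newcommand\NO[1]{\lVert #1\rVert}
\newcommand\ps[2]{\langle #1,#2\rangle}
\newcommand\dd{\,\mathrm{d}}

\title{Butcher series and control theory:\\ the exact condition in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Kalman condition, Harrivel steered a finite-dimensional system with a small analytic nonlinearity to zero by a control written as a sum over planar trees. We find the condition that replaces Kalman's for a strongly continuous semigroup on a Hilbert space with an admissible control operator, the nonlinearity acting pointwise in time. It is the convergence of a numerical series attached to the linear system. Suppose that this system is null controllable in time $T_0$. If the series converges, the sum over trees is a null control in any time $T>T_0$ for small analytic nonlinearities of order at least two. If it diverges, then for a generic function $w$ and every $\lambda\ne0$ the perturbation $\lambda\NO{x}^2w(t)$ prevents every nonzero state from ever reaching zero. For self-adjoint generators the condition is a logarithmic integral, and a constant $w$ gives the obstruction. In particular, null controllability of the linearization in every time does not imply local null controllability.
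\end{abstract}

\section*{Introduction}

Expansions indexed by trees come from Butcher's analysis of Runge--Kutta methods \cite{Butcher}. Harrivel \cite{Harrivel} applied them to the system $x'=Ax+Bv+\lambda F(x)$ in $\mathbb{R}^n$, where $F$ is analytic of order at least two. His main theorem states that if $(A,B)$ satisfies the Kalman condition and $\lambda$ is small, a given state is driven to zero by a convergent series $v=\sum_b\lambda^{|b|}v_b$ over planar trees, whose terms come from minimizing quadratic functionals. We determine for which linear systems, in any dimension, this conclusion holds.

Let $X\neq\{0\}$ and $U$ be real Hilbert spaces. Let $A$ generate a strongly continuous semigroup $S(t)$ on $X$, and let $B$ be an admissible, possibly unbounded, control operator. We study the problem
\begin{equation}\label{P}\tag{$\mc{P}_\lambda$}
\left\{\begin{array}{l}
x\in\mc{C}^0([0,T],X)\\
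x'=Ax+Bv+\lambda F(t,x)\\
x(0)=x^0
\end{array}\right.
\end{equation}
with $v\in L^2((0,T),U)$. Here $F(t,\cdot)$ is an entire power series starting at order two; the precise hypothesis is (H1) in section \ref{sec.control}. The aim is to obtain $x(T)=0$.

For $y\in X$ write $y(t):=S(t)^*y$ and $\omega_T(y):=\NO{B^*y(\cdot)}_{L^2((0,T),U)}$. For $a>0$ let $\tau_T(a)$ be the least $t\ge0$ such that
\begin{equation}\label{O}\tag{O}
\NO{y(t)}^2\le e^{2a}\,\omega_T(y)^2+e^{-2a}\NO{y}^2\qquad\text{for all }y\in X,
\end{equation}
and $\tau_T(a):=\infty$ if there is none. (The set of such $t$ is closed.) Roughly, $\tau_T(a)$ is the time needed to divide a state by $e^a$ using a control of relative size $e^a$, which may start in advance. Our condition is
\begin{equation}\label{S}\tag{$\mathrm{S}_T$}
\sum_{k\ge k_0}\tau_T(2^k)<\infty\qquad\text{for some }k_0\ge0 .
\end{equation}
In finite dimension it is equivalent to the Kalman condition. We prove the two following results.

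\begin{ThmA}
Assume $(\mathrm{S}_{T_0})$ and let $T>T_0$. For every $F$ satisfying \textup{(H1)}, every $x^0\in X$ and all small $\lambda$, a normally convergent series $v=\sum_b\lambda^{|b|}v_b$ over planar trees steers \eqref{P} to $x(T)=0$.
\end{ThmA}

\begin{ThmB}
Assume that $(\mc{P}_0)$ is null controllable in time $T_0$ and that $(\mathrm{S}_{T_0})$ fails. For a Baire generic continuous $w:[0,\infty)\to X$ vanishing at infinity, and $F(t,x)=\NO{x}^2w(t)$, no $x^0\neq0$ can be steered to zero, whatever $\lambda\ne0$, the time and the control.
\end{ThmB}

Together they give a necessary and sufficient condition (theorem \ref{thm.equivalence}). It can be made explicit as follows.
\begin{itemize}
\item Let $A$ be self-adjoint and $(\mc{P}_0)$ null controllable in time $T_0$. Let $e^{g(\mu)}$ be the observability constant of the frequencies at most $\mu$. Then $(\mathrm{S}_{T_0})$ is equivalent to $\int^\infty g(\mu)\mu^{-2}\dd\mu<\infty$, and when it fails a constant $w$ gives the obstruction (theorem \ref{thm.selfadjoint}).
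\item If $(\mc{P}_0)$ is null controllable in every time $t$ with cost $K(t)$, then $\int_0^1\log^+\log^+K(t)\dd t<\infty$ is sufficient. As a condition on the growth of the cost, this is optimal (theorem \ref{thm.cost}).
\item For the heat equation on an interval, controlled at one point, the condition is arithmetic. There are points from which the linear equation is null controllable in every time and a quadratic perturbation of it in none (example \ref{ex.heat}).
\end{itemize}

The passage from linear to nonlinear controllability has a long history. For an exactly controllable linearization it follows from the inverse mapping theorem. For a null controllable one, the usual tools are Carleman estimates \cite{FI} and the source term method of Liu, Takahashi and Tucsnak \cite{LTT}, of which Marbach \cite{Marbach} recently gave an abstract formulation. These two works are the closest to ours. Their method starts from an upper bound on the cost of fast controls, typically $\exp(Ct^{-\sigma})$, and gives sufficient conditions. Our proof of theorem \ref{thm.control} borrows from it the use of time weights, and from Lebeau and Robbiano \cite{LR} the iteration in time. Inequalities of type \eqref{O} appear in \cite{Miller,TWX}. For the linear problem, Lebeau--Robbiano criteria beyond power growth are given in \cite{DM} and \cite[\S4.1]{Log}. Quadratic obstructions for parabolic equations, as in \cite{BM}, rely on a direction that the linearization cannot control, whereas here it controls every state. The form of \eqref{S} recalls Brjuno's condition in small divisor problems \cite{Brjuno}. To our knowledge, neither a necessary and sufficient condition nor a counterexample that is null controllable in every time was known.

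\begin{remark*}
The condition concerns the whole class (H1). When it fails, a particular nonlinearity may still be harmless. Theorem \ref{thm.control} makes no claim at $T=T_0$.
\end{remark*}

Section \ref{sec.trees} sums the series over trees. Sections \ref{sec.control} and \ref{sec.obstruction} prove sufficiency and necessity, and section \ref{sec.parabolic} gives the explicit forms of the condition.

\section{Planar trees}\label{sec.trees}

We use the trees of \cite{Harrivel}.

\begin{definition}
The set $\tree$ consists of the finite planar rooted trees whose internal vertices have two children or more. The one-vertex tree is denoted by $\circ$. Any other element is uniquely of the form $b=[b_1,\dots,b_p]$, where $p\ge2$ and $b_1,\dots,b_p\in\tree$ are the subtrees attached to the root, from left to right. The number $|b|$ of internal vertices satisfies $|\circ|=0$ and $|b|=1+|b_1|+\dots+|b_p|$.
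\end{definition}

\subsection{Application: Butcher series}

Let $\mc{K},\mc{V},\mc{F}$ be Banach spaces. Let $R:X\times\mc{F}\to\mc{K}\times\mc{V}$ be linear, and assume that $(x,v)=R(x^0,f)$ satisfies
\begin{equation}\label{R}
\NO{x}_{\mc{K}}+\NO{v}_{\mc{V}}\le c\,(\NO{x^0}+\NO{f}_{\mc{F}}).
\end{equation}
Let $G_p:\mc{K}^p\to\mc{F}$, $p\ge2$, be $p$-linear maps such that $|G|(r):=\sum_p\NO{G_p}r^p$ is finite for all $r>0$, and put $G(x):=\sum_pG_p(x,\dots,x)$. Define
\begin{equation}\label{recursion}
(x_\circ,v_\circ):=R(x^0,0),\qquad (x_b,v_b):=R\bigl(0,G_p(x_{b_1},\dots,x_{b_p})\bigr)\ \text{ for }b=[b_1,\dots,b_p].
\end{equation}

\begin{theorem}\label{thm.series}
If $r\ge0$ satisfies $c(\NO{x^0}+|\lambda|\,|G|(r))\le r$, then
$$\sum_{b\in\tree}|\lambda|^{|b|}(\NO{x_b}+\NO{v_b})\le r,$$
and $(x,v):=\sum_b\lambda^{|b|}(x_b,v_b)$ satisfies $(x,v)=R(x^0,\lambda G(x))$.
\end{theorem}

\begin{proof}
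This is the classical majorant argument. Let $s_h$ be the sum restricted to trees of height at most $h$. By \eqref{R} and \eqref{recursion}, $s_0\le c\NO{x^0}$ and $s_{h+1}\le c(\NO{x^0}+|\lambda|\,|G|(s_h))$. Hence $s_h\le r$ for all $h$. Absolute convergence allows us to expand $\lambda G(x)$ as the sum of the terms $\lambda^{|b|}G_p(x_{b_1},\dots,x_{b_p})$ over $b=[b_1,\dots,b_p]$. It remains to apply $R$.
\end{proof}

\begin{remark}
In $\mathbb{R}^n$, under the Kalman condition, take $\mc{K}=H^1$ and $\mc{F}=L^2$, and let $R$ give the null control of minimal norm of $x'=Ax+Bv+f$ and its trajectory. This yields the null control by a tree series obtained in \cite{Harrivel}, including for the nonlinearities nonlocal in time allowed there.
\end{remark}

\section{Application to control theory}\label{sec.control}

We recall standard facts from \cite[Chapters 4 and 11]{TW}. The operator $B$ is bounded from $U$ to the extrapolation space $X_{-1}$. Admissibility means that $y\mapsto B^*y(\cdot)$ extends from $D(A^*)$ to a continuous map $\Psi:X\to L^2_{\rm loc}([0,\infty),U)$. Thus $\omega_T(y)=\NO{\Psi y}_{L^2((0,T),U)}\le C_T\NO{y}$, and
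\begin{equation}\label{shift}
\omega_{t+s}(y)^2=\omega_t(y)^2+\omega_s(y(t))^2 .
\end{equation}
The input map $\Phi_t$ is given by
$$\ps{\Phi_tv}{y}=\int_0^t\ps{v(s)}{(\Psi y)(t-s)}\dd s,$$
and $\Phi_tv$ is continuous in $t$. Null controllability of $(\mc{P}_0)$ in time $T$ is equivalent to an inequality $\NO{y(T)}\le K\omega_T(y)$ on $X$. The best constant $K(T)$ is the \emph{cost}.

Fix a Banach space $Y$ with continuous embeddings $X\subset Y\subset X_{-1}$, such that $\NO{S(t)}_{Y\to X}\le Ct^{-\beta}$ on $(0,1]$ for some $\beta<1$. One can always take $Y=X$. We assume:
\begin{itemize}
\item[\textbf{(H1)}] $F(t,x)=\sum_{p\ge2}F_p(t)(x,\dots,x)$, where $F_p(t):X^p\to Y$ is $p$-linear and strongly measurable in $t$. With $\NO{F_p}:=\sup_t\NO{F_p(t)}$, the series $|F|(r):=\sum_p\NO{F_p}r^p$ converges for all $r>0$.
\end{itemize}
Solutions are mild solutions. The solution of $x'=Ax+Bv+f$, $x(0)=x^0$, is
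\begin{equation}\label{mild}
x(t)=S(t)x^0+\Phi_tv+\int_0^tS(t-s)f(s)\dd s,
\end{equation}
and it is continuous in $X$ when $f\in L^\infty((0,T),Y)$. By the singular Gronwall lemma, \eqref{P} has at most one solution.

\begin{theorem}\label{thm.control}
Assume $(\mathrm{S}_{T_0})$ and let $T>T_0$. There is $c>0$, depending only on $A,B,Y,T_0,T$, with the following property. For every $F$ satisfying \textup{(H1)} and every $x^0\in X$ there is a family $(x_b,v_b)_{b\in\tree}$, independent of $\lambda$, such that
$$|\lambda|\,|F|(2c\NO{x^0})\le\NO{x^0}$$
implies
$$\sum_{b\in\tree}|\lambda|^{|b|}\bigl(\NO{x_b}_{\mc{C}^0}+\NO{v_b}_{L^2}\bigr)\le2c\NO{x^0}.$$
In that case $x=\sum_b\lambda^{|b|}x_b$ solves \eqref{P} with $v=\sum_b\lambda^{|b|}v_b$, and $x(T)=0$.
\end{theorem}

\begin{remark}
Since $|F|(r)=O(r^2)$, the theorem also gives local null controllability for each fixed $\lambda$.
\end{remark}

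\begin{remark}
If $\NO{y}\le C\omega_T(y)$ on $X$, then $\tau_T(a)=0$ for large $a$, and \eqref{S} holds. This covers exactly controllable systems, and in particular the Kalman condition. If $X=\mathbb{R}^n$ and the Kalman condition fails, there is $y\ne0$ with $\Psi y=0$. As $\NO{y(t)}\ge e^{-\NO{A}t}\NO{y}$, we get $\tau_T(a)\to\infty$, and \eqref{S} fails.
\end{remark}

\begin{proof}[Proof of theorem \ref{thm.control}]
Write $\omega=\omega_{T_0}$ and $\tau=\tau_{T_0}$. We construct an operator $R$ to which theorem \ref{thm.series} applies.

\medskip\noindent\textbf{One step.} The following lemma is the penalized Hilbert uniqueness method \cite{GL}.

\begin{lemma}\label{lem.step}
Let $\delta=e^{-a}$, $\sigma=\tau(a)<\infty$ and $t\ge T_0$. For $\xi\in X$ there is a control $v$, linear in $\xi$ and supported in $[t-T_0,t]$, such that $\NO{v}_{L^2}\le\delta^{-1}\NO{\xi}$ and $\NO{S(\sigma)\xi+\Phi_tv}\le\delta\NO{\xi}$.
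\end{lemma}

\begin{proof}
The functional
$$J(y):=\tfrac12\delta^{-2}\omega(y)^2+\tfrac12\delta^2\NO{y}^2+\ps{S(\sigma)\xi}{y}$$
has a unique minimizer $\hat y$, which is linear in $\xi$. Set $v(s):=\delta^{-2}(\Psi\hat y)(t-s)$ on $[t-T_0,t]$. The Euler equation reads $S(\sigma)\xi+\Phi_tv=-\delta^2\hat y$. Let $E^2:=\delta^{-2}\omega(\hat y)^2+\delta^2\NO{\hat y}^2$. Testing the Euler equation against $\hat y$ and using \eqref{O} gives $E^2=-\ps{\xi}{\hat y(\sigma)}\le\NO{\xi}E$. So $E\le\NO{\xi}$, and both bounds follow.
\end{proof}

\noindent\textbf{The weight.} Choose $k_1\ge0$ with $4\sum_{k\ge k_1}\tau(2^k)\le T-T_0$. Let $(a_j)_{j\ge1}$ list the numbers $2^{k_1},2^{k_1+1},\dots$ in increasing order, each one four times. Put
$$\delta_j:=e^{-a_j},\qquad \ell_1:=\delta_1^4,\qquad\ell_{j+1}:=\delta_j\ell_j,\qquad\rho_j:=\ell_j/\delta_j .$$
In each block of four indices, $\ell_j$ takes the values $\delta_j^4,\delta_j^5,\delta_j^6,\delta_j^7$. It follows that $(\rho_j)$ is nonincreasing and that
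\begin{equation}\label{weights}
\ell_j\le\rho_j\le1,\qquad\rho_{j+2}\le\rho_j/e,\qquad\rho_j^2\le\delta_j\ell_{j+1}.
\end{equation}
The times $t_j:=T-\sum_{l\ge j}\tau(a_l)$ are nondecreasing, are at least $T_0$, and tend to $T$. Define $\rho:=1$ on $[0,t_1)$ and $\rho:=\rho_j$ on $[t_j,t_{j+1})$; some of these intervals may be empty. Let $\mc{V}:=L^2((0,T),U)$. Let $\mc{K}\subset\mc{C}^0([0,T],X)$ and $\mc{F}\subset L^\infty((0,T),Y)$ be the Banach spaces defined by the norms
$$\NO{x}_{\mc{K}}:=\sup_{t<T}\frac{\NO{x(t)}}{\rho(t)},\qquad\NO{f}_{\mc{F}}:=\operatorname*{ess\,sup}_{t<T}\frac{\NO{f(t)}_Y}{\rho(t)^2}.$$

\noindent\textbf{Construction of $R$.} Let $(x^0,f)\in X\times\mc{F}$ and $N:=\NO{x^0}+\NO{f}_{\mc{F}}$. We define controls $v^j$ recursively. Let $x^j$ be given by \eqref{mild} with the control $v^1+\dots+v^{j-1}$, and let $\xi_j:=x^j(t_j)$. Then $v^j$ is the control of lemma \ref{lem.step} for $\xi=\xi_j$, $a=a_j$ and $t=t_{j+1}$.

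The controls $v^1,\dots,v^{j-1}$ vanish after $t_j$, and $\rho\le\rho_j$ after $t_j$. Therefore
\begin{equation}\label{after}
\NO{x^j(t)-S(t-t_j)\xi_j}\le C\rho_j^2N\qquad(t_j\le t\le T).
\end{equation}
Since $\xi_{j+1}=x^j(t_{j+1})+\Phi_{t_{j+1}}v^j$, lemma \ref{lem.step} and \eqref{weights} give
$$\frac{\NO{\xi_{j+1}}}{\ell_{j+1}}\le\frac{\NO{\xi_j}}{\ell_j}+C\delta_jN .$$
Now $\NO{\xi_1}\le CN$ and $\sum\delta_j<\infty$. Hence $\NO{\xi_j}\le C\ell_jN$ and $\NO{v^j}\le C\rho_jN$.

Let $v:=\sum_jv^j$, and let $x$ be the corresponding solution \eqref{mild}. Then $\NO{v}$ and $\sup_t\NO{x(t)}$ are at most $CN$. We also have $x(t)=x^j(t)+\sum_{l\ge j}\Phi_tv^l$, so \eqref{weights} and \eqref{after} give $\NO{x(t)}\le C\rho_jN$ on $[t_j,T]$ for every $j$. Thus $x\in\mc{K}$ and $x(T)=0$. The linear map $R(x^0,f):=(x,v)$ satisfies \eqref{R}.

\medskip\noindent\textbf{Verification of the control.} Put $G_p(x_1,\dots,x_p)(t):=F_p(t)(x_1(t),\dots,x_p(t))$. Since $\rho^p\le\rho^2$, the map $G_p:\mc{K}^p\to\mc{F}$ has norm at most $\NO{F_p}$. Apply theorem \ref{thm.series} with $r=2c\NO{x^0}$. The identity $(x,v)=R(x^0,\lambda G(x))$ says that $x$ solves \eqref{P} and that $x(T)=0$.
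\end{proof}

\section{Obstruction to control}\label{sec.obstruction}

Let $\mc{W}$ be the Banach space of continuous functions $w:[0,\infty)\to X$ that tend to $0$ at infinity, with the supremum norm. For $w\in\mc{W}$ the map $F(t,x)=\NO{x}^2w(t)$ satisfies (H1). By \eqref{mild}, a solution of \eqref{P} with this $F$ satisfies, for every $y\in X$,
\begin{equation}\label{duality}
\ps{x(t)}{y}=\ps{x^0}{y(t)}+\ps{\Phi_tv}{y}+\lambda\int_0^t\NO{x(s)}^2\ps{w(s)}{y(t-s)}\dd s ,
\end{equation}
with $|\ps{\Phi_tv}{y}|\le\NO{v}\,\omega_t(y)$.

\begin{theorem}\label{thm.obstruction}
Assume that $(\mc{P}_0)$ is null controllable in time $T_0$ and that $(\mathrm{S}_{T_0})$ fails. Then every $w$ in a dense $G_\delta$ subset of $\mc{W}$ has the following property. For $F(t,x)=\NO{x}^2w(t)$ and any $\lambda\neq0$, $T>0$ and $v\in L^2((0,T),U)$, a solution of \eqref{P} with $x^0\ne0$ satisfies $x(T)\ne0$.
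\end{theorem}

This gives the announced characterization.

\begin{theorem}\label{thm.equivalence}
For $T_*\ge0$ the following are equivalent.
\begin{enumerate}
\item Condition \eqref{S} holds for every $T>T_*$.
\item The conclusion of theorem \ref{thm.control} holds for every $T>T_*$.
\item For all $T>T_*$, $w\in\mc{W}$ and $x^0\in X$, there are $\lambda\ne0$ and $v$ such that \eqref{P}, with $F=\NO{x}^2w(t)$, has a solution with $x(T)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By theorem \ref{thm.control}, 1 implies 2, and clearly 2 implies 3. Assume 3 and let $T>T_*$. The choice $w=0$ shows that $(\mc{P}_0)$ is null controllable in time $T$. If \eqref{S} failed, theorem \ref{thm.obstruction} would contradict 3.
\end{proof}

\begin{remark}
By theorems \ref{thm.control} and \ref{thm.obstruction}, if \eqref{S} holds for one $T$, it holds for every $T$ in which $(\mc{P}_0)$ is null controllable. So the infimum of the times in which all small perturbations can be controlled is either the minimal time of the linear system or $+\infty$.
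\end{remark}

The idea of the proof is the following. While $x$ is nonzero, the quadratic term feeds a much smaller component which the control hardly sees. This component keeps $x$ away from zero a little longer, and feeds the next one. The delays add up to a divergent series.

\begin{proof}[Proof of theorem \ref{thm.obstruction}]
Write again $\omega=\omega_{T_0}$ and $\tau=\tau_{T_0}$.

\medskip\noindent\textbf{Poorly observed solutions of the adjoint problem.}

\begin{lemma}\label{lem.modes}
Under the assumptions of theorem \ref{thm.obstruction}, let $\Lambda\ge2$. There are sequences $a_i\ge1$, $\eta_i\in(0,T_0]$ and $z_i\in X$, $i\ge1$, such that, with $\mu_i:=a_i/\eta_i$,
\begin{gather}
\sum_i\eta_i=\infty,\qquad\eta_i\ge a_i^{-1/2},\qquad a_{i+1}\ge\Lambda a_i,\qquad\mu_{i+1}\ge\Lambda\mu_i,\label{m1}\\
\NO{z_i}\le e^{2a_i},\qquad\NO{z_i(\eta_i)}=1.\label{m2}
\end{gather}
Moreover, for every $L>0$ there is $C_L$, independent of $i$, such that
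\begin{equation}\label{m3}
\omega_L(z_i)\le C_Le^{-a_i/16},\qquad\NO{z_i(\eta_i+s)}\le C_Le^{-\min(a_i,\mu_is)/16}\quad(0\le s\le L).
\end{equation}
\end{lemma}

\begin{proof}
We have $\NO{y(T_0)}\le K(T_0)\omega(y)$. Hence $\tau(a)\le T_0$ for large $a$, and by \eqref{shift}
\begin{equation}\label{window}
\omega_L(y)\le C_L\,\omega(y),\qquad\omega(y(t))\le C\omega(y)\quad(0\le t\le T_0).
\end{equation}
Let $h=\tau(a)$ with $a$ large. Applying \eqref{O} to $y(h)$ and then to $y$ gives
$$\NO{y(2h)}^2\le(C^2e^{2a}+1)\,\omega(y)^2+e^{-4a}\NO{y}^2 ,$$
so $\tau(2a)\le2\tau(a)$. Thus, for $k\ge k_0$ with $k_0$ large, the numbers $h_k:=\tau(2^k)$ satisfy $h_k\le T_0$ and $h_{k+1}\le2h_k$. By assumption $\sum h_k=\infty$.

\emph{Choice of the scales.} Call $k>k_0$ \emph{good} if $h_{k-1}\le2h_k$ and $h_k\ge2^{1-k/2}$. The indices $k\le n$ that violate the first condition contribute at most $\frac12\sum_{k=k_0}^nh_k$ to the series. Those that violate the second contribute a bounded amount. So $\sum h_k$ diverges on the good indices.

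On these indices $\nu_k:=2^{k+1}/h_k$ is nondecreasing and tends to infinity. Group them according to the integer part of $\log_2\nu_k$. Each group is finite. If $k'$ is its largest element, its members satisfy $h_k\le2^{1+k-k'}h_{k'}$, so the group contributes at most $4h_{k'}$. Keep only the largest element of each group; the series still diverges.

Now take $N$ with $2^{N-1}\ge\Lambda$ and keep every $N$-th remaining index, starting at a place for which the series diverges. For the resulting sequence $(k_i)$ put $a_i:=2^{k_i}$ and $\eta_i:=h_{k_i}/2$. Then $\mu_i=\nu_{k_i}$, and \eqref{m1} holds.

\emph{Choice of the vectors.} Drop the index $i$ and write $k=k_i$. Since $\eta<\tau(a)$, some unit vector $y$ violates \eqref{O} at $t=\eta$. With $m_0:=\NO{y(\eta)}$ this gives $m_0\ge e^{-a}$ and $\omega(y)\le e^{-a}m_0$. Apply \eqref{O} to $y(\eta)$, with parameter $a/2$ and time $h_{k-1}\le4\eta$. By \eqref{window},
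$$\NO{y(\eta+h_{k-1})}^2\le e^a\omega(y(\eta))^2+e^{-a}m_0^2\le Ce^{-a}m_0^2 .$$
Hence $\NO{y(s)}\le C_Le^{-a/2}m_0$ for $5\eta\le s\le5T_0+L$.

Let $\sigma$ maximize $e^{\mu s/16}\NO{y(s)}$ on $[\eta,5\eta]$, and let $m:=\NO{y(\sigma)}$. Then $m\ge e^{-a/4}m_0$. Set $z:=y(\sigma-\eta)/m$. We have $\NO{z(\eta)}=1$ and $\NO{z}\le Ce^{5a/4}$, which gives \eqref{m2} after discarding finitely many indices. By \eqref{shift} and \eqref{window}, $\omega_L(z)\le C_Le^{-3a/4}$. Finally, $\NO{z(\eta+s)}=\NO{y(\sigma+s)}/m$. This is at most $e^{-\mu s/16}$ if $\sigma+s\le5\eta$, and at most $C_Le^{-a/4}$ otherwise.
\end{proof}

\noindent\textbf{Reduction.} For $n\ge2$ let $\mc{N}_n$ be the set of $w\in\mc{W}$ for which there are $\lambda$, $v$ and a solution $x$ on $[0,\infty)$ such that
\begin{gather*}
1/n\le|\lambda|\le n,\qquad\NO{v}_{L^2}\le n,\qquad\sup_t\NO{x(t)}\le n,\\
\NO{x(t)}\ge1/n\ \text{ on }[0,2/n],\qquad x=0\ \text{ on }[n,\infty).
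\end{gather*}
A solution with $x(T)=0$ can be extended by zero, together with its control. So any $w$ that lacks the property in the theorem belongs to some $\mc{N}_n$. By Baire's theorem it suffices to prove that $\mc{N}_n$ is nowhere dense.

Fix $n$ and a nonempty open set $\mc{O}\subset\mc{W}$. Any $\tilde w\in\mc{O}$ has relatively compact range, so $w_0:=S(2\delta)\tilde w$ lies in $\mc{O}$ for some $0<\delta\le\min(1/n,T_0)$. Take $\varepsilon\in(0,1]$ such that $\mc{O}$ contains the closed ball of centre $w_0$ and radius $2\varepsilon$. Put $\gamma:=\delta/T_0$, and apply lemma \ref{lem.modes} with $\Lambda:=1408/\gamma$. Below, the positive constants $c$ and $C$ depend only on the objects fixed so far.

\medskip\noindent\textbf{The perturbation.} Let $i_0\ge2$ be a large index, to be chosen. For $i\ge i_0$ define
$$t_{i_0}:=1/n,\qquad t_{i+1}:=t_i+\gamma\eta_i/2,\qquad d_i:=\eta_ie^{-3a_{i-1}},\qquad W_i:=[t_i,t_i+d_i].$$
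By \eqref{m1} there is a first index $i_1$ with $t_{i_1}\ge n$. If $i_0$ is large, then $d_i\le\gamma\eta_i/4$ and $d_{i+1}\le\gamma\eta_i/2$ for all $i\ge i_0$. The intervals $W_i$ are then disjoint, and
\begin{equation}\label{windows}
W_{i_0}\subset[0,2/n],\qquad W_{i+1}\subset[t_i,t_i+\gamma\eta_i],\qquad\gamma\eta_i\le\min(\eta_i,\delta).
\end{equation}
For $i_0\le i<i_1$ and $0\le s\le t_i+\eta_i$ put
$$\zeta_i(s):=z_i(\eta_i+t_i-s).$$
By \eqref{m2}, $\NO{\zeta_i(s)}\le Ce^{2a_i}$. For $s\in W_i$ the vector $S(s-t_i)^*\zeta_i(s)=\zeta_i(t_i)$ has norm one, so $\NO{\zeta_i(s)}\ge c$. Let $\chi_i$ be the tent function of height one on $W_i$, and set
$$w_1:=w_0+\varepsilon\sum_{i_0\le i<i_1}\chi_i\frac{\zeta_i}{\NO{\zeta_i}} .$$
The ball $\NO{w-w_1}\le\varepsilon e^{-3a_{i_1}}$ is contained in $\mc{O}$. We show that it does not meet $\mc{N}_n$.

\medskip\noindent\textbf{The lower bound.} Suppose that $w\in\mc{N}_n$ lies in this ball, and let $\lambda,v,x$ be as in the definition of $\mc{N}_n$. We claim that
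\begin{equation}\label{claim}
\NO{x(t)}\ge e^{-4a_{i-1}}\qquad\text{for }t\in W_i,\quad i_0\le i\le i_1 .
\end{equation}
For $i=i_0$ this follows from \eqref{windows}, if $i_0$ is large. Assume it for some $i<i_1$, and let $t\in W_{i+1}$. Use \eqref{duality} with $y=\zeta_i(t)$, so that $y(t-s)=\zeta_i(s)$, and split $w$ into $w_0$, the bumps and $w-w_1$.

The bump on $W_i$ contributes a term of absolute value
\begin{equation}\label{main}
|\lambda|\varepsilon\int_{W_i}\chi_i(s)\NO{x(s)}^2\NO{\zeta_i(s)}\dd s\ \ge\ c\,d_ie^{-8a_{i-1}}=c\,\eta_ie^{-11a_{i-1}} .
\end{equation}
To bound the other terms, put $\Gamma_i:=\min(a_i,\mu_i\eta_{i-1})$ and note that $\mu_i\delta\ge\gamma a_i$.
\begin{itemize}
\item The control term is at most $n\,\omega_{\eta_i+t_i}(z_i)\le Ce^{-a_i/16}$, by \eqref{shift} and \eqref{m3}.
\item The initial term is at most $n\NO{z_i(\eta_i+t_i)}\le Ce^{-\gamma a_i/16}$, because $t_i\ge\delta$.
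\item We have $\ps{w_0(s)}{\zeta_i(s)}=\ps{\tilde w(s)}{z_i(\eta_i+t_i-s+2\delta)}$, and $t_i-s+2\delta\ge\delta$ for $s\le t$ by \eqref{windows}. So $w_0$ contributes at most $Ce^{-\gamma a_i/16}$.
\item On the earlier intervals $W_l$, $l<i$, we have $t_i-s\ge\gamma\eta_{i-1}/4$. By \eqref{m3} their bumps contribute at most $Ce^{-\gamma\Gamma_i/64}$ in total.
\item The bump on $W_{i+1}$, if there is one, contributes at most $Cd_{i+1}e^{2a_i}\le Ce^{-a_i}$. The later bumps vanish on $[0,t]$.
\item The difference $w-w_1$ contributes at most $Ce^{-3a_{i_1}}e^{2a_i}\le Ce^{-a_i}$.
\end{itemize}
These terms add up to at most $Ce^{-\gamma\Gamma_i/64}$. By \eqref{m1}, $\Gamma_i\ge\Lambda a_{i-1}$. Also $\mu_i\eta_{i-1}\ge a_ia_{i-1}^{-1/2}/T_0$, so $\Gamma_i\ge c\,a_i^{1/2}$. Since $\gamma\Lambda/128=11$,
$$Ce^{-\gamma\Gamma_i/64}\le Ce^{-11a_{i-1}}\exp(-c\,a_i^{1/2}).$$
As $\eta_i\ge a_i^{-1/2}$, this is less than half of the right-hand side of \eqref{main} once $i_0$ is large. Using $\NO{\zeta_i(t)}\le Ce^{2a_i}$ and $11a_{i-1}\le a_i$, we obtain
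$$\NO{x(t)}\ge c\,a_i^{-1/2}e^{-3a_i}\ge e^{-4a_i},$$
again for $i_0$ large. None of the requirements on $i_0$ depends on $w,\lambda,v$ or $x$. This proves \eqref{claim}.

In particular $x(t_{i_1})\ne0$, although $t_{i_1}\ge n$. This contradiction shows that $\mc{N}_n$ is nowhere dense.
\end{proof}

\section{Application to parabolic equations}\label{sec.parabolic}

Let $A$ be self-adjoint, and let $(\mc{P}_0)$ be null controllable in time $T_0$. For $\mu\ge1$ let $E_\mu$ be the spectral subspace of $-A$ associated with $(-\infty,\mu]$. Let $g(\mu)$ be the least $g\ge0$ such that
$$\NO{y}\le e^{g}\omega_{T_0}(y)\qquad\text{for all }y\in E_\mu .$$
The function $g$ is nondecreasing. It is finite, since $\NO{y}\le e^{\mu T_0}\NO{y(T_0)}$ on $E_\mu$.

\begin{theorem}\label{thm.selfadjoint}
Under these assumptions, $(\mathrm{S}_{T_0})$ holds if and only if
\begin{equation}\label{logint}
\int_1^\infty\frac{g(\mu)}{\mu^2}\dd\mu<\infty .
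\end{equation}
If the integral diverges, there is a vector $w\in X$ such that the autonomous nonlinearity $F(x)=\NO{x}^2w$ has the property stated in theorem \ref{thm.obstruction}.
\end{theorem}

The next two results do not require self-adjointness.

\begin{theorem}\label{thm.cost}
\begin{enumerate}
\item If $(\mc{P}_0)$ is null controllable in every time and
$$\int_0^1\log^+\log^+K(t)\dd t<\infty,$$
then \eqref{S} holds for every $T>0$.
\item Let $K_0:(0,1]\to[1,\infty)$ be nonincreasing, with $\int_0^1\log^+\log^+K_0=\infty$. There are a self-adjoint $A$ and a bounded $B$ such that $K(t)\le\sqrt{2/t}\,K_0(t)$ on $(0,1]$ and \eqref{logint} fails.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm.analytic}
If the semigroup is analytic and \eqref{S} holds for one $T>0$, then it holds for all $T>0$.
\end{theorem}

\begin{remark}
Consider an analytic semigroup for which $(\mc{P}_0)$ is null controllable in some times but not in all. By theorems \ref{thm.control} and \ref{thm.analytic}, condition \eqref{S} fails for every $T$, so theorem \ref{thm.obstruction} applies. Thus a positive minimal time in a parabolic problem always becomes infinite under some arbitrarily small quadratic perturbation.
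\end{remark}

\begin{proof}[Proof of theorem \ref{thm.selfadjoint}]
\textbf{The series controls the integral.} Assume $(\mathrm{S}_{T_0})$. Let $k\ge k_0$, $a=2^k$ and $h_k=\tau_{T_0}(a)$. If $\mu h_k\le a/2$ and $y\in E_\mu$, then $\NO{y(h_k)}^2\ge e^{-a}\NO{y}^2$, and \eqref{O} gives $g(\mu)\le2a$. So $g(\mu)>2^{k+1}$ implies $\mu h_k>2^{k-1}$. Since
$$g\le2^{k_0+1}+\sum_{k\ge k_0}2^{k+1}\mathbf{1}_{\{g>2^{k+1}\}},$$
the integral in \eqref{logint} is at most $2^{k_0+1}+4\sum_{k\ge k_0}h_k$.

\medskip\noindent\textbf{The converse.} Assume that $(\mathrm{S}_{T_0})$ fails, and apply lemma \ref{lem.modes} with $\Lambda=100$. Decompose the unit vector $z_i(\eta_i)$ according to the spectrum of $-A$. Its part above $3\mu_i$ has norm at most $e^{-3a_i}\NO{z_i}\le e^{-a_i}$. Its part in $(-\infty,\mu_i/32]$ has norm at most $e^{a_i/32}\NO{z_i(2\eta_i)}\le Ce^{-a_i/32}$. Discard finitely many indices, and let $e_i$ be the remaining part, normalized. The $e_i$ are unit vectors with spectra in the disjoint intervals $(\mu_i/32,3\mu_i]$. By \eqref{m3},
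\begin{equation}\label{ei}
\omega_L(e_i)\le C_Le^{-a_i/32}\qquad\text{for every }L>0.
\end{equation}
Thus $g(3\mu_i)\ge a_i/32-C$. For large $i$ the interval $[3\mu_i,6\mu_i]$ therefore contributes at least $c\,\eta_i$ to the integral, which diverges.

\medskip\noindent\textbf{The autonomous obstruction.} Put $w:=\sum_ie_i/a_i$. As the spectra are disjoint,
$$\ps{w}{e_i(s)}=a_i^{-1}\ps{e_i}{S(s)e_i}\ge a_i^{-1}e^{-3\mu_is}.$$
Let $x$ be a solution on $[0,T]$ with $x^0\ne0$ and $\lambda\neq0$. Constants may now depend on $x$, $v$, $\lambda$ and $T$. Choose $0<\theta\le\min(T,T_0)$ such that $x$ does not vanish on $[0,\theta]$, and put $\gamma:=\theta/(64T_0)$. For $t\ge\theta$ we have $\NO{e_i(t)}\le e^{-\mu_i\theta/32}\le e^{-2\gamma a_i}$. So \eqref{duality} and \eqref{ei} give
\begin{equation}\label{positive}
\NO{x(t)}\ge\frac{|\lambda|}{a_i}\int_0^te^{-3\mu_i(t-s)}\NO{x(s)}^2\dd s-Ce^{-2\gamma a_i}\qquad(\theta\le t\le T).
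\end{equation}
Take $i_0$ large, so that in particular $1/\mu_{i_0}\le\theta$. Set $t_{i_0}:=\theta$ and $t_{i+1}:=t_i+\gamma\eta_i/12$. We show by induction that $\NO{x}\ge e^{-\gamma a_{i-1}}$ on $[0,\min(t_i,T)]$.

This is true for $i=i_0$. Assume it for $i$, and let $t_i\le t\le\min(t_{i+1},T)$. In \eqref{positive} keep only $s\in[t_i-1/\mu_i,t_i]$, where $3\mu_i(t-s)\le3+\gamma a_i/4$. Since $\mu_i\le a_i^{3/2}$ and $2a_{i-1}\le a_i/4$, we get
$$\NO{x(t)}\ge c\,a_i^{-5/2}e^{-\gamma a_i/2}-Ce^{-2\gamma a_i}\ge e^{-\gamma a_i}$$
for $i_0$ large. This completes the induction. As $t_i\to\infty$, we conclude that $x(T)\ne0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm.cost}]
By \eqref{shift}, $K$ is nonincreasing. For $k\ge0$ let $\kappa_k$ be the length of the interval $\{t\in(0,1]:K(t)>e^{2^k}\}$. The number of $k\ge0$ with $2^k<\log K(t)$ differs from $\log^+\log^+K(t)/\log2$ by at most one. So $\sum\kappa_k$ converges if and only if the integral does. If $\kappa_k<\min(1,T)$, then \eqref{O} holds with $a=2^k$ for every $t$ slightly larger than $\kappa_k$. Hence $\tau_T(2^k)\le\kappa_k$, which proves 1.

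For 2, define $\kappa_k$ in the same way from $K_0$. These numbers are positive and nonincreasing, and their sum diverges. On $X=U=\ell^2$ take
$$A=-\operatorname{diag}(\nu_k),\qquad\nu_k:=2^{k+1}/\kappa_k,\qquad B=\operatorname{diag}(e^{-2^k}).$$
Since $\int_0^te^{-2\nu s}\dd s\ge\frac t2e^{-\nu t}$, we have $K(t)\le\sqrt{2/t}\,\sup_k\exp(2^k-\nu_kt/2)$. The exponential is at most $1$ if $t\ge\kappa_k$, and at most $K_0(t)$ if $t<\kappa_k$. This gives the bound on $K$. With $T_0=1$, the $k$-th basis vector shows that $g(\nu_k)\ge2^k$. As $\nu_{k+1}\ge2\nu_k$, the integral in \eqref{logint} is at least $\sum_k2^k/(2\nu_k)=\frac14\sum_k\kappa_k=\infty$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm.analytic}]
Assume $(\mathrm{S}_{T_0})$, let $T>0$ and put $r:=T/4$. After complexification, the function $H(z):=\Psi(S(z)^*y)|_{(0,r)}$, where $S(z)^*$ denotes the analytic extension of the adjoint semigroup, is holomorphic with values in $L^2((0,r),U)$. It is bounded by $C\NO{y}$ on a truncated open sector containing $(0,T_0+r]$. On $[0,r]$ its norm is at most $\omega_{2r}(y)$. The two-constants theorem \cite[\S4.3]{Ransford}, applied in this sector slit along $[r/2,r]$, bounds $\NO{H}$ on $[r,T_0+r]$. It gives $\theta\in(0,1)$ such that
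$$\omega_{T_0}(y)\le C\omega_{2r}(y)^\theta\NO{y}^{1-\theta}\qquad\text{for all }y\in X.$$
Distinguishing whether or not $\omega_{T_0}(y)\le e^{-4a}\NO{y}$, we find a power of two $M$ such that, for all large $a$,
$$\omega_{T_0}(y)^2\le e^{(2M-4)a}\omega_{2r}(y)^2+e^{-8a}\NO{y}^2 .$$
Let $a$ be a large power of two and $h:=\tau_{T_0}(2a)$, so that $2Mh\le2r$. By \eqref{O},
$$\NO{y(h)}^2\le e^{2Ma}\omega_{2r}(y)^2+e^{-2a}\NO{y}^2 .$$
Iterating $2M$ times gives $\NO{y(2Mh)}^2\le2e^{2Ma}\omega_T(y)^2+e^{-4Ma}\NO{y}^2$. Thus $\tau_T(2Ma)\le2M\tau_{T_0}(2a)$, and \eqref{S} follows.
\end{proof}

\begin{example}\label{ex.heat}
Let $\alpha\in(0,1)$ be irrational, and let $q_k$ be the denominators of its continued fraction convergents. On $X=L^2(0,\pi)$, with Dirichlet conditions, consider
$$\partial_tx=\partial_\xi^2x+v(t)\,\delta_{\pi\alpha}+\lambda F(x).$$
The linear problem goes back to Dolecki \cite{Dolecki}. The control operator is admissible because $\delta_{\pi\alpha}\in H^{-1}$. In the orthonormal sine basis,
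$$(\Psi y)(t)=\sqrt{2/\pi}\,\sum_ny_n\sin(n\pi\alpha)e^{-n^2t}.$$
For every $T>0$ the functions $e^{-n^2t}$ have a biorthogonal family in $L^2(0,T)$ with norms at most $Ce^{Cn}$, where $C$ depends on $T$ \cite{FR}. Hence $|y_n\sin(n\pi\alpha)|\le Ce^{Cn}\omega_T(y)$. Put $D(n):=\max_{1\le j\le n}\log(1/|\sin j\pi\alpha|)$. By the best approximation property of convergents, $D(n)=\log q_{k+1}+O(1)$ for $q_k\le n<q_{k+1}$.

Assume that $\log q_{k+1}=o(q_k^2)$. Then $D(n)=o(n^2)$, and the bound on $y_n$ shows that the linear equation is null controllable in every time. The same bound, together with testing on eigenfunctions, gives $D(n)-C\le g(n^2)\le D(n)+Cn$. Integrating over the intervals $[q_k^2,q_{k+1}^2)$, we see that \eqref{logint} is equivalent to
$$\sum_k\frac{\log q_{k+1}}{q_k^2}<\infty .$$
If this series converges, theorem \ref{thm.control} applies in every time, for instance to $F(x)=x^2$ with $Y=L^1(0,\pi)$. If it diverges, for instance when $\log q_{k+1}\sim q_k^2/k$, there is $w\in L^2(0,\pi)$ such that, for $F(x)=\NO{x}_{L^2}^2w$ and any $\lambda\ne0$, no nonzero state can be steered to zero in any time.
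\end{example}

\end{document}
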